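\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathscr Y}
\newcommand{\G}{\mathscr G}
\newcommand{\W}{\mathscr W}
\newcommand{\Cn}{\mathscr C_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Data}{X^{(n)}}
\newcommand{\GB}{\hat G_n^{\mathrm B}}
\newcommand{\pB}{\hat p_n^{\mathrm B}}
\newcommand{\TV}{\mathrm{TV}}

\title{Honest credible sets for Dirichlet process deconvolution\\ without self-similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on a cube of $\R^d$ is observed through additive errors with a Laplace or another ordinary smooth density, and is given a Dirichlet process prior. We prove that the Hellinger credible ball around the Bayes estimator, with its radius kept above $n^{-1/2}$ and multiplied by a constant times $\log n$, covers the truth with probability $1-O(1/n)$ uniformly over \emph{all} mixing distributions. No self-similarity or polished tail condition is imposed. At every mixing distribution the radius equals the local minimax risk up to logarithmic factors. For Laplace errors, we show that $\log n$ is the exact order of inflation needed, and that $L^1$-Wasserstein credible balls fail to be honest even after inflation by $n^{1/6}$. The inflated Hellinger ball also contains the maximum likelihood estimator, so Bayes and maximum likelihood merge at the scale of the posterior spread, up to the same sharp factor. The underlying reason is that positivity of the mixing measure forces a polished tail property, with a logarithmic loss.
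\end{abstract}

\section{Introduction}

This paper asks whether the posterior distribution in a deconvolution problem can be trusted as a measure of its own error. We observe independent copies $\Data=(X_1,\ldots,X_n)$ of
\[X=Y+Z,\]
where $Y$ and $Z$ are independent random vectors in $\R^d$. The error $Z$ has a known density $f$. The law $G_0$ of $Y$ is an arbitrary element of the set $\G$ of probability measures on $\Y=[-a,a]^d$. The sampling density is thus $p_0=p_{G_0}$, where
\[p_G(x)=\int_{\Y}f(x-y)\dd G(y).\]
The leading example is the Laplace density $f(z)=e^{-|z|}/2$ on the line. The prior on $G$ is a Dirichlet process.

Work on this model has concentrated on rates of convergence. Wasserstein contraction rates were obtained by Nguyen (2013) and, for Laplace errors, by Gao and van der Vaart (2016). Scricciolo (2018) showed that the Bayes estimator and the maximum likelihood estimator (MLE) of a Laplace mixture both converge at rate $n^{-3/8}$ in the Hellinger metric and $n^{-1/8}$ in the $L^1$-Wasserstein metric, up to logarithms, and deduced that they merge. Rousseau and Scricciolo (2024) reached the exponent $1/5$ of the lower bound of Dedecker \emph{et al.} (2015) with a prior that smooths the Dirichlet process by a Gaussian kernel. Xiong \emph{et al.} (2026) obtained the exponent $3/16$ for the MLE. For smooth kernels and a fixed finite $G_0$, Ascolani (2026) proved nearly parametric contraction. These results bound the error from above. They do not say whether the spread of the posterior, which is what a statistician can see, reflects that error.

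In nonparametric problems it often does not. A confidence set is called \emph{honest} if its coverage holds uniformly over the model. Over the usual smoothness scales, honest sets cannot fully adapt their size to the truth (Li 1989; Robins and van der Vaart 2006). An adaptive posterior must then be overconfident at some parameters, and coverage theorems exclude these by assumption. Szab\'o \emph{et al.} (2015) introduced the polished tail condition for this purpose, and Belitser (2017) weakened it to an excessive bias restriction. The work closest to ours is Rousseau and Szab\'o (2020). They proved that credible balls of sieve priors, inflated by order $\sqrt{\log n}$, cover parameters satisfying a general polished tail condition, and they noted that the prior mass bounds they need are hard to obtain for mixtures.

We show that in Dirichlet process deconvolution no parameter has to be excluded. To each $G_0$ we attach an oracle rate $\eps_n(G_0)$, which for Laplace errors ranges from about $n^{-1/2}$ to about $n^{-2/5}$. Uniformly over $\G$, the Hellinger error of the Bayes estimator is at most of order $\eps_n(G_0)$, while the credible radius, kept above $n^{-1/2}$, is at least of order $\eps_n(G_0)/\log n$ (Theorem~\ref{thm:main}). Inflation by order $\log n$ therefore gives a confidence set that is honest over the whole model and adapts to each of its points. For Laplace errors no smaller order of inflation suffices, and Wasserstein credible balls are too small by a power of $n$ (Theorem~\ref{thm:sharp}). To our knowledge, honest and adaptive coverage over an entire nonparametric mixture model has not been established before for a Dirichlet process posterior.

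The proof has two main steps. First, the difference between $G_0$ and a discrete approximation is a positive measure away from finitely many points. It cannot oscillate, and so cannot conceal a large bias at fine scales. It follows that every distribution near $G_0$ must put appreciable mass on many separated cubes. Second, the posterior cannot fix the masses of these cubes too precisely. We prove this by a reflection argument that needs no upper bound on the prior mass of balls.

Order constraints are known to permit honest adaptive inference in convex regression, by frequentist constructions (D\"umbgen 2003; Cai \emph{et al.} 2013; Bellec 2021). Partitions refined towards the knots of a piecewise linear function give adaptive risk bounds there (Guntuboyina and Sen 2015), and our use of Whitney cubes is in the same spirit. We also use the piecewise polynomial approximation of Birman and Solomjak (1967) and the moment matching of Ghosal and van der Vaart (2001).

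\medskip
\noindent\emph{Organization.}
Sect.~\ref{sec:main} states the coverage theorem and discusses the size of the credible set. Sect.~\ref{sec:sharp} shows that the inflation cannot be reduced and treats Wasserstein balls. Sect.~\ref{sec:merge} concerns merging with the MLE, and Sect.~\ref{sec:final} lists what remains open. The longer proofs are in Appendices A--E.

\medskip
\noindent\emph{Notation.}
\begin{itemize}
\item[--] The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $f$, $a$, the base measure and the credibility level. They never depend on $n$ or $G_0$. We take $n\ge3$.
\item[--] $P_G$ is the law with density $p_G$, $P_0=P_{G_0}$, and $\mathbb P_n$ is the empirical measure of the sample.
\item[--] $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ is the Hellinger distance, $\mathrm{KL}$ the Kullback--Leibler divergence, and $W_1(G,G')$ the supremum of $\int\psi\dd(G-G')$ over $1$-Lipschitz functions $\psi$.
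\item[--] $\hat f$ is the Fourier transform of $f$, and $H^\sigma$ is the $L^2$-Sobolev space of order $\sigma$ on $\R^d$.
\item[--] A signed measure $\nu$ has variation measure $|\nu|$, and $\|\nu\|_{\TV}=|\nu|(\R^d)$.
\end{itemize}

\section{Honest credible sets for deconvolution of ordinary smooth mixtures}\label{sec:main}

The prior $\Pi$ is the Dirichlet process whose base measure $\alpha$ has a Lebesgue density on $\Y$ bounded away from zero and infinity. Throughout, the error density satisfies two conditions.
\begin{description}
\item[(F1)] $f$ is continuous and positive, and $|\hat f(t)|\asymp(1+|t|)^{-\beta}$ on $\R^d$ for some $\beta>d$.
\item[(F2)] Outside some ball, $f$ has continuous partial derivatives up to order $k:=\lceil\beta\rceil$, all bounded in absolute value by a multiple of $f$.
\end{description}
The Laplace density satisfies them with $\beta=2$. So do the densities with $\hat f(t)=(1+|t|^2)^{-\beta/2}$, $\beta>d$, in any dimension. So do the Linnik densities of index $\beta\in(1,2)$, which are completely monotone on $(0,\infty)$.

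Let $\GB=\int G\,\Pi(\mathrm dG\mid\Data)$ be the Bayes estimator and $\pB=p_{\GB}$. Fix a credibility level $q\in(0,1)$ and set
\[r_n:=\inf\big\{r:\ \Pi\big(h(p_G,\pB)\le r\mid\Data\big)\ge q\big\},\qquad \rho_n:=\max\{r_n,\,n^{-1/2}\}.\]
The credible ball inflated by a factor $L$ is
\[\Cn(L):=\{G\in\G:\ h(p_G,\pB)\le L\rho_n\}.\]
To describe its size, let $e_K(G_0)$ be the minimum of $h(p_G,p_0)$ over the $G\in\G$ with at most $K$ support points, and define the oracle rate by
\begin{equation}\label{eq:oracle}
\eps_n^2(G_0):=\min_{K\ge1}\Big\{e_K^2(G_0)+\frac{K\log n}{n}\Big\}.
\end{equation}
The next two results are proved in Appendix C.

\begin{theorem}\label{thm:main}
There are positive constants $c,C,L$ such that, for all $n$ and every $G_0\in\G$, with $P_0^n$-probability at least $1-C/n$,
\begin{equation}\label{eq:main}
h(\pB,p_0)\le C\eps_n(G_0)\qquad\text{and}\qquad \frac{c\,\eps_n(G_0)}{\log n}\le\rho_n\le C\eps_n(G_0).
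\end{equation}
Consequently,
\[\inf_{G_0\in\G}P_0^n\big(G_0\in\Cn(L\log n)\big)\ge1-C/n.\]
\end{theorem}

The oracle rate measures the statistical difficulty of the problem at $G_0$, whatever the procedure.

\begin{proposition}\label{prop:minimax}
For every $G_0\in\G$, with the infimum taken over all density estimators,
\[\inf_{\tilde p_n}\ \sup_{G:\,h(p_G,p_0)\le\eps_n(G_0)}P_G^n\,h(\tilde p_n,p_G)\gtrsim\frac{\eps_n(G_0)}{\log n}.\]
\end{proposition}

On this neighbourhood $\eps_n(G)\le2\eps_n(G_0)$, so by Theorem~\ref{thm:main} the same minimax risk is $O(\eps_n(G_0))$. Thus $\rho_n$ is within a factor $\log n$ of the local minimax risk at every point of the model.

\begin{remark}\label{rem:pt}
In our notation, the polished tail condition of Rousseau and Szab\'o (2020) asks that $e_{RK}\le\tau e_K$ over a range of $K$, for fixed $R$ and $\tau<1$. We show in Appendix A that, for a constant $R$, \emph{every} $G_0\in\G$ satisfies
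\begin{equation}\label{eq:pt}
e_{\lceil RK\log n\rceil}(G_0)\le\tfrac12e_K(G_0)+1/n\qquad\text{for all }K\ge1.
\end{equation}
The logarithm in \eqref{eq:pt} accounts for the difference between their inflation $\sqrt{\log n}$ and ours.
\end{remark}

\begin{remark}
The floor $n^{-1/2}$ matters only in nearly parametric cases. The proof shows that $\rho_n=r_n$ on the event of Theorem~\ref{thm:main} whenever $\eps_n(G_0)$ exceeds a fixed multiple of $n^{-1/2}\log n$.
\end{remark}

Since $\Cn$ is a set of mixing distributions, inversion inequalities give its Wasserstein size.

\begin{corollary}\label{cor:w1}
Uniformly over $\G$, $\eps_n(G_0)\lesssim(\log n/n)^{\beta/(2\beta+d)}$. With probability at least $1-C/n$, the $W_1$-diameter of $\Cn(L\log n)$ is at most a multiple of $(\eps_n(G_0)\log n)^{1/\beta}$. For Laplace errors it is at most a multiple of
\[n^{-1/5}(\log n)^{7/10}\ \text{ for every }G_0,\qquad K^{2/3}n^{-1/3}\log n\ \text{ if $G_0$ has $K$ support points}.\]
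\end{corollary}

\begin{proof}
The first bound is \eqref{eq:worst} in Appendix A. By \eqref{eq:main}, every $G$ in the ball has $h(p_G,p_0)\lesssim\eps_n(G_0)\log n$. Apply Lemma~\ref{lem:inv} in Appendix E, using $\eps_n^2(G_0)\le K\log n/n$ in the last case.
\end{proof}

The exponent $1/5$ is that of the lower bound of Dedecker \emph{et al.} (2015). No honest set can improve the exponent $1/3$ at $\delta_0$. Indeed, by \eqref{eq:hz} in Appendix D, $G'=(\delta_{-s}+\delta_s)/2$ satisfies $h^2(p_{G'},f)\lesssim s^3$. If $s$ is a small multiple of $n^{-1/3}$, the laws of the sample under $G'$ and $\delta_0$ give each event probabilities differing by at most $1/4$. A set whose coverage tends to one uniformly then contains both $G'$ and $\delta_0$ with probability at least $1/2$ under $\delta_0$, for large $n$.

\section{Sharp inflation and $L^1$-Wasserstein credible balls for Dirichlet-Laplace mixtures}\label{sec:sharp}

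Here $d=1$ and $f$ is the standard Laplace density. We construct distributions that hide a little mass at each of about $\log n$ scales around an atom. For $0<\kappa\le1/4$ and large $n$, let
\begin{equation}\label{eq:G0n}
G_{0,n}:=\Big(1-\sum_i\omega_i\Big)\delta_0+\sum_i\frac{\omega_i}2(\delta_{-s_i}+\delta_{s_i}),\qquad s_i=2^{-i},\quad\omega_i=\kappa\Big(\frac{\log n}{n}\Big)^{1/2}s_i^{-3/2},
\end{equation}
where the sums run over $(\log n/n)^{1/3}\le s_i\le n^{-1/4}$. Note that $\sum_i\omega_i<2\kappa$. The posterior ignores all these scales, as the next result shows. Its proof is in Appendix D.

\begin{proposition}\label{prop:hidden}
There is $\kappa>0$ such that
\begin{equation}\label{eq:far}
h(p_{G_{0,n}},f)\gtrsim\frac{\log n}{\sqrt n},\qquad W_1(G_{0,n},\delta_0)\gtrsim\Big(\frac{\log n}{n}\Big)^{1/3},
\end{equation}
while, for samples from $p_{G_{0,n}}$,
\begin{equation}\label{eq:near}
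\int\big\{W_1(G,\delta_0)+h(p_G,f)\big\}\,\Pi(\mathrm dG\mid\Data)=O_P(n^{-1/2}),\qquad h(\pB,f)=O_P(n^{-1/2}).
\end{equation}
\end{proposition}

Define the Wasserstein ball $\Cn^W(L)$ in the same way as $\Cn(L)$, with $W_1(G,\GB)$ replacing $h(p_G,\pB)$ both in the radius and in the ball.

\begin{theorem}\label{thm:sharp}
For Laplace errors and any credibility level $q$,
\begin{align*}
\inf_{G_0\in\G}P_0^n\big(G_0\in\Cn(L_n)\big)&\to0\qquad\text{if }L_n=o(\log n),\\
\inf_{G_0\in\G}P_0^n\big(G_0\in\Cn^W(L_n)\big)&\to0\qquad\text{if }L_n=o\big(n^{1/6}(\log n)^{1/3}\big).
\end{align*}
\end{theorem}

\begin{proof}
Take $G_0=G_{0,n}$. The distance $W_1(\GB,\delta_0)$ is the posterior mean of $W_1(G,\delta_0)=\int|y|\dd G$. By \eqref{eq:near} and Markov's inequality, each uninflated ball has radius $O_P(n^{-1/2})$ and centre within $O_P(n^{-1/2})$ of $\delta_0$, in its own metric. Compare with \eqref{eq:far}.
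\end{proof}

Scricciolo (2018) works with the mixed density first and then inverts, as a device for proving rates. Theorems~\ref{thm:main} and \ref{thm:sharp} show that for uncertainty quantification the choice of metric matters. The Hellinger ball, read as a set of mixing distributions, gives valid Wasserstein error bounds. The Wasserstein spread of the posterior does not.

\section{Merging of Bayes and ML at the scale of the posterior spread}\label{sec:merge}

Let $\hat G_n$ be any maximizer of the likelihood over the compact set $\G$, and let $\hat p_n=p_{\hat G_n}$. Scricciolo (2018) bounded the discrepancy between $\GB$ and $\hat G_n$ by a fixed power of $n$. We compare it with the uncertainty that the posterior itself reports.

\begin{proposition}\label{prop:merge}
There are constants $C,L$ such that, for every $G_0\in\G$, with probability at least $1-C/n$,
\[h(\hat p_n,p_0)\le C\eps_n(G_0),\qquad W_1(\GB,\hat G_n)\le C\eps_n(G_0)^{1/\beta},\qquad\hat G_n\in\Cn(L\log n).\]
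For Laplace errors and $L_n=o(\log n)$, we have $\inf_{G_0\in\G}P_0^n(\hat G_n\in\Cn(L_n))\to0$.
\end{proposition}

\begin{proof}
The likelihood at $\hat G_n$ is at least that at $G_0$, so Lemma~\ref{lem:lik} in Appendix B gives the first bound. The other two follow from \eqref{eq:main}, the triangle inequality and Lemma~\ref{lem:inv}. For the last assertion take $G_0=G_{0,n}$ and combine \eqref{eq:near} with \eqref{eq:mlefar} in Appendix D.
\end{proof}

\section{Final remarks}\label{sec:final}

We have shown that, above the parametric scale, the Dirichlet process posterior in ordinary smooth deconvolution understates its Hellinger error by at most a factor of order $\log n$, whatever the mixing distribution. For Laplace errors this factor is attained. We have not proved its necessity for the other kernels. The constant $L$ is not explicit, but any inflation $L_n$ with $L_n/\log n\to\infty$ gives coverage tending to one uniformly.

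The mixing distribution is confined to a known cube, as in Gao and van der Vaart (2016). This makes the Hellinger distance equivalent to a Hilbert norm. The unbounded supports allowed by Scricciolo (2018) would need a weighted version of Appendix A. Conditions (F1) and (F2) also leave out unbounded and one-sided kernels, and products of Laplace densities in dimension $d\ge2$. Finally, we do not know whether the floor $n^{-1/2}$ can be removed in the nearly parametric cases.

\section*{Appendix A: Auxiliary results}

This appendix reduces the Hellinger distance to a negative Sobolev norm and describes that norm through the masses of cubes. For a signed measure $\nu$ on $\Y$, put
\[\|\nu\|:=\sup\Big\{\int\psi\dd\nu:\ \|\psi\|_{H^\beta}\le1\Big\},\qquad\gamma:=\beta-d/2>d/2.\]
This is the Hilbert norm of $H^{-\beta}$.

\begin{lemma}\label{lem:norm}
We have $p_G\asymp f$ uniformly over $\G$. There is a cube $D$ such that $|f*\nu|\lesssim\|\nu\|f$ outside $D$. Moreover,
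\[\|f*\nu\|_2^2\asymp\int\frac{(f*\nu)^2}{f}\asymp\|\nu\|^2,\qquad h^2(p_G,p_{G'})\asymp\mathrm{KL}(P_G\|P_{G'})\asymp\|G-G'\|^2.\]
\end{lemma}

\begin{proof}
The gradient of $\log f$ is bounded outside a ball, and $f$ is continuous and positive. Hence $f(x-y)\asymp f(x)$ for $y$ in any fixed bounded set, and $p_G\asymp f$. Let $\chi$ be smooth, compactly supported and equal to one on $\Y$. For large $|x|$, (F2) gives $\|\chi f(x-\cdot)\|_{H^\beta}\lesssim f(x)$, which is the bound outside $D$.

By (F1) and Plancherel's theorem, $\|f*\nu\|_2\asymp\|\nu\|$. The weighted integral is bounded below because $f$ is bounded, and bounded above by splitting it over $D$ and $D^c$. For densities with ratios bounded above and below, $h^2$, $\mathrm{KL}$ and the chi-square divergence are equivalent.
\end{proof}

\emph{Dyadic cubes} are obtained by repeatedly halving the sides of $\Y$, with faces assigned so that each generation partitions $\Y$. A cube $Q$ has side $\ell_Q$, and $tQ$ is the closed concentric cube of side $t\ell_Q$. A family of dyadic cubes is \emph{separated} if the cubes $4Q$ are pairwise disjoint. We write
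\[x_Q:=\ell_Q^\gamma\,G_0(Q).\]
Let $\mathscr P_k$ be the space of polynomials of degree at most $k$ in each variable, and let $E_Q(\psi)=\inf_{\pi\in\mathscr P_k}\sup_Q|\psi-\pi|$. For $d/2<\sigma\le k$ and any cubes with disjoint interiors,
\begin{equation}\label{eq:BH}
\sum_Q\ell_Q^{d-2\sigma}E_Q(\psi)^2\lesssim\|\psi\|_{H^\sigma}^2.
\end{equation}
Indeed, Sobolev embedding and the Bramble--Hilbert lemma, which also holds for fractional orders (Dupont and Scott 1980), give $E_Q(\psi)\lesssim\ell_Q^{\sigma-d/2}|\psi|_{H^\sigma(Q)}$. The squares of these top-order seminorms are superadditive in $Q$.

\begin{lemma}\label{lem:cubes}
\begin{enumerate}
\item[(i)] Let $\nu=\sum_Q\nu_Q$ be a finite sum over disjoint dyadic cubes, where $\nu_Q$ is carried by the closure of $Q$ and annihilates $\mathscr P_k$. Then $\|\nu\|^2\lesssim\sum_Q\ell_Q^{2\gamma}\|\nu_Q\|_{\TV}^2$.
\item[(ii)] Let $\mathscr Q$ be a finite partition of $\Y$ into dyadic cubes, $j\ge0$ an integer, and $K=(k+1)^d2^{jd}|\mathscr Q|$. Then $e_K^2(G_0)\lesssim2^{-2j\gamma}\sum_{Q\in\mathscr Q}x_Q^2$.
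\item[(iii)] Let $B_i$ be finitely many cubes of sides $\ell_i\le4a$, with the $2B_i$ pairwise disjoint. There are functions $\mathbf 1_{B_i}\le\varphi_i\le\mathbf 1_{2B_i}$ such that $\sum_i\ell_i^{2\gamma}(\int\varphi_i\dd\nu)^2\lesssim\|\nu\|^2$ for all $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $|\int\psi\dd\nu|\le\sum_Q\|\nu_Q\|_{\TV}E_Q(\psi)$, the Cauchy--Schwarz inequality and \eqref{eq:BH}.

(ii) Subdivide every cube $j$ times. This multiplies $\sum x_Q^2$ by at most $2^{-2j\gamma}$. On the closure of each new cube, Carath\'eodory's theorem gives a positive measure with at most $(k+1)^d$ atoms that integrates $\mathscr P_k$ as the restriction of $G_0$ does. Apply (i).

(iii) Let the $\varphi_i$ be translates and dilates of one smooth function. Their supports are disjoint, so $\|\sum c_i\varphi_i\|_{H^\sigma}^2\lesssim\sum c_i^2\ell_i^{d-2\sigma}$ for $\sigma=0$ and $\sigma=k$. By interpolation this holds for $\sigma=\beta$. The assertion is the dual inequality.
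\end{proof}

For a first application, let $\tau^2=\log n/n$ and, starting from $\Y$, subdivide every cube with $x_Q>\tau$. At most $\min\{2^{jd},C2^{-j\gamma}/\tau\}$ cubes of generation $j$ are subdivided. The final partition therefore has $O(\tau^{-d/(\gamma+d)})$ members, all with $x_Q\le\tau$. By (ii),
\begin{equation}\label{eq:worst}
\eps_n^2(G_0)\lesssim\tau^{2-d/(\gamma+d)}=(\log n/n)^{2\beta/(2\beta+d)}.
\end{equation}

For a finite set $S\subset\Y$ and $s>0$, define the Whitney partition $\W(S,s)$ as follows. Starting from $\Y$, subdivide every cube $Q$ such that $\ell_Q>s$ and $16Q$ meets $S$.

\begin{lemma}\label{lem:whitney}
\begin{enumerate}
\item[(i)] $\W(S,s)$ has $O(1+|S|)$ cubes in each generation.
\item[(ii)] It is a union of $O(1)$ separated families.
\item[(iii)] If $\nu=G-G'$ with $G,G'\in\G$ and $G'(S)=1$, then $\sum\ell_Q^{2\gamma}|\nu|(Q)^2\lesssim\|\nu\|^2$, the sum being over the $Q\in\W(S,s)$ with $\ell_Q>s$.
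\end{enumerate}
\end{lemma}

\begin{proof}
(i) A point lies in $16Q$ for only $O(1)$ cubes of a given generation.

(ii) Let $Q,Q'$ be members with sides $\ell>\ell'$ such that $4Q$ meets $4Q'$. The parent of $Q'$ was subdivided. Hence $\ell\ge2\ell'>s$, and the centre of $Q'$ is within $17\ell'$ of $S$ in the maximum norm. As $Q$ was not subdivided, its centre is farther than $8\ell$ from $S$. So $8\ell<2\ell+19\ell'$, which forces $\ell=2\ell'$. The intersection graph of the cubes $4Q$ thus has bounded degree, and can be coloured with boundedly many colours.

(iii) If $\ell_Q>s$, then $2Q$ misses $S$, so $\nu$ is positive on $2Q$ and $|\nu|(Q)\le\int\varphi_Q\dd\nu$. Apply Lemma~\ref{lem:cubes}(iii) to each separated family.
\end{proof}

We write $\W_n(S)=\W(S,n^{-1/\gamma})$. This partition has $O((1+|S|)\log n)$ members, and the cubes omitted in (iii) have $\ell_Q^\gamma\le1/n$. If $S$ supports a best $K$-point approximation of $G_0$, then (iii) gives $\sum_{Q\in\W_n(S)}x_Q^2\lesssim e_K^2(G_0)+n^{-2}$. Lemma~\ref{lem:cubes}(ii), with a large fixed $j$, now proves \eqref{eq:pt}.

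\section*{Appendix B: Likelihood estimates}

This appendix proves the upper bounds at the oracle rate and an estimate for empirical norms. Here and in Appendix C we write $\eps=\eps_n(G_0)$, so that $n\eps^2\ge\log n$. Let $K$ and a $K$-point distribution $G_K$ attain the minimum in \eqref{eq:oracle}. Then $\|G_K-G_0\|\lesssim\eps$ and $K\log n\le n\eps^2$.

\begin{lemma}\label{lem:lik}
Let $\Lambda_n(G)=\sum_{i\le n}\log(p_G/p_0)(X_i)$. With probability at least $1-2/n$, for all $G\in\G$,
\[-Cn\|G-G_0\|^2-Cn\eps^2\le\Lambda_n(G)\le-cn\|G-G_0\|^2+Cn\eps^2.\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ be independent random signs and $\xi(y)=n^{-1/2}\sum_i\sigma_if(X_i-y)/p_0(X_i)$. This process is continuous, and Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:var}
E\Big(\int\xi\dd\mu\Big)^2\lesssim\|\mu\|^2\qquad\text{for every signed measure $\mu$ on $\Y$}.
\end{equation}
Let $I_Q$ denote interpolation in $\mathscr P_k$ at the regular grid of $(k+1)^d$ nodes in the closure of $Q$. For $y$ in that closure, $\xi(y)-I_Q\xi(y)$ is the integral of $\xi$ against a measure of bounded variation norm that annihilates $\mathscr P_k$. By \eqref{eq:var} and Lemma~\ref{lem:cubes}(i), its second moment is $O(\ell_Q^{2\gamma})$.

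If $Q'$ is a child of $Q$, then $I_{Q'}\xi-I_Q\xi=I_{Q'}(\xi-I_Q\xi)$ is bounded on $Q'$ by a multiple of the largest of $(k+1)^d$ such variables. Telescope over successive generations, bounding each maximum by the root of the sum of squares. Since $\gamma>d/2$,
\begin{equation}\label{eq:chain}
\Big(E\sup_Q|\xi-I_Q\xi|^2\Big)^{1/2}\lesssim\sum_{j\ge0}2^{jd/2}(2^{-j}\ell_Q)^\gamma\lesssim\ell_Q^\gamma.
\end{equation}

Let $\W=\W_n(\operatorname{supp}G_K)$, so that $|\W|\lesssim n\eps^2$. Take $r\ge\eps$, $\|G-G_0\|\le r$ and $\nu=G-G_K$. By Lemma~\ref{lem:whitney}(iii), $\sum_{\W}\ell_Q^{2\gamma}|\nu|(Q)^2\lesssim r^2$. Define $\tilde\nu$ by $\int\psi\dd\tilde\nu=\sum_{\W}\int_QI_Q\psi\dd\nu$. Lemma~\ref{lem:cubes}(i) gives $\|\nu-\tilde\nu\|\lesssim r$, hence $\|\tilde\nu\|\lesssim r$. The measure $\tilde\nu$ lies in the span of the point masses at the nodes, a fixed space of dimension $O(|\W|)$. If $(\mu_l)$ is an orthonormal basis of that space, then
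\[\Big|\int\xi\dd\nu\Big|\lesssim r\Big\{\sum_l\Big(\int\xi\dd\mu_l\Big)^2\Big\}^{1/2}+r\Big\{\sum_{Q\in\W}\ell_Q^{-2\gamma}\sup_Q|\xi-I_Q\xi|^2\Big\}^{1/2}.\]
The right side does not depend on $G$. By \eqref{eq:var} and \eqref{eq:chain}, its expectation is $O(\sqrt n\,\eps r)$. The same bound holds for $E|\int\xi\dd(G_K-G_0)|$.

The ratios $p_G/p_0$ lie in a fixed compact subset of $(0,\infty)$, on which the logarithm is Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) therefore give $ES_r\lesssim n\eps r$ for
\[S_r:=\sup_{\|G-G_0\|\le r}\big|\Lambda_n(G)+n\mathrm{KL}(P_0\|P_G)\big|.\]
The summands are uniformly bounded and have variance $O(r^2)$. Talagrand's inequality (Bousquet 2002) yields $S_r\lesssim ES_r+r\sqrt{nx}+x$ with probability at least $1-e^{-x}$. With $x=n\eps r$, this reads $S_r\lesssim n\eps^{1/2}r^{3/2}$.

Apply this for $r=2^j\eps$, $j\ge0$. The exceptional probabilities sum to at most $\sum_jn^{-2^j}\le2/n$. The lemma follows from Lemma~\ref{lem:norm} and the inequality $\eps^{1/2}r^{3/2}\le\eta r^2+\eta^{-3}\eps^2$, with $\eta$ small.
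\end{proof}

\begin{lemma}\label{lem:contr}
There is a constant $M$ such that $\Pi(\|G-G_0\|>M\eps\mid\Data)\le1/n$ on the event of Lemma~\ref{lem:lik}.
\end{lemma}

\begin{proof}
We use the prior mass argument of Ghosal \emph{et al.} (2000). In a dyadic generation of side $\asymp1/n$, let $U_1,\ldots,U_{K'}$, $K'\le K$, be the cubes charged by $G_K$. Let $U_0$ be the rest of $\Y$, omitted if empty. Under the prior, $G(U_j)=g_j/\sum_lg_l$, where the $g_j$ are independent gamma variables with shapes $\alpha(U_j)\in[cn^{-d},\alpha(\Y)]$.

Each event $g_j-G_K(U_j)\in[n^{-2},2n^{-2}]$ has probability at least $n^{-C}$. On their intersection, $\sum_j|G(U_j)-G_K(U_j)|\lesssim K/n^2\lesssim1/n$. Functions in the unit ball of $H^\beta$ are uniformly bounded and H\"older of order $1/2$, so there $\|G-G_K\|\lesssim n^{-1/2}$. Hence $\Pi(\|G-G_0\|\le C\eps)\ge e^{-Cn\eps^2}$. By Lemma~\ref{lem:lik}, the posterior probability in the statement is at most $\exp\{(C-cM^2)n\eps^2\}$.
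\end{proof}

\begin{lemma}\label{lem:design}
With probability at least $1-C/n$, every signed measure $\nu$ on $\Y$ with $\|\nu\|_{\TV}\le1$ satisfies
\[\sum_{i=1}^n\Big(\frac{f*\nu}{f}\Big)^2(X_i)\lesssim n\|\nu\|^2+1.\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:norm} handles the observations outside $D$. Fix $\sigma\in(d/2,\gamma)$ and cut $D$ into equal cubes $Q$ of side $s\asymp n^{-1/(2\sigma)}$. As $ns^d$ grows like a positive power of $n$, Bernstein's inequality shows that, with probability at least $1-C/n$, each cube contains $O(ns^d)$ observations.

Let $u=f*\nu$. By (F1), $\|u\|_{H^\sigma}\le\|f\|_{H^\sigma}<\infty$. Equivalence of norms on $\mathscr P_k$ gives $\sup_Qu^2\lesssim s^{-d}\int_Qu^2+E_Q(u)^2$. By \eqref{eq:BH},
\[\sum_{X_i\in D}u^2(X_i)\lesssim n\|u\|_2^2+ns^{2\sigma}\lesssim n\|\nu\|^2+1.\]
Finally, $f$ is bounded below on $D$.
\end{proof}

\section*{Appendix C: Lower bounds on the posterior spread}

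This appendix proves Theorem~\ref{thm:main} and Proposition~\ref{prop:minimax}. Call a dyadic cube $Q$ \emph{heavy} for $G$ if
\[\ell_Q^\gamma\,G(2Q)\ge n^{-1/2}.\]
The first lemma takes the place of a polished tail assumption.

\begin{lemma}\label{lem:heavy}
For each $M$ there is $c_0>0$ with the following property. For every $G_0\in\G$ and every integer $1\le m\le c_0n\eps^2/\log^2n$, there is a finite separated sequence $Q_1,Q_2,\ldots$ such that, whenever $G\in\G$ and $\|G-G_0\|\le M\eps$, there is some $j\ge m$ for which at least $j$ of the cubes $Q_i$, $i\le2j$, are heavy for $G$.
\end{lemma}

\begin{proof}
Let $A\ge1$ be a constant, to be fixed in terms of $M$ alone, and take $c_0\le1/4$. Put $\tau=A\eps/\sqrt m>1/n$ and $b_Q=\min\{x_Q,\tau\}$. We first find a separated family $\mathscr Q$ with
\begin{equation}\label{eq:family}
|\mathscr Q|\le n\eps^2,\qquad\sum_{Q\in\mathscr Q}b_Q^2\ge4m\tau^2=4A^2\eps^2.
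\end{equation}
Only finitely many dyadic cubes have $x_Q\ge\tau$. Go through them in order of increasing side, and keep a cube if the kept family remains separated. If at least $4m$ are kept, any $4m$ of them satisfy \eqref{eq:family}.

Otherwise, let $S$ be the set of centres of the kept cubes and $\W=\W_n(S)$, so that $|\W|\lesssim m\log n$. Every $Q\in\W$ has $x_Q<\tau$. Indeed, if $x_Q\ge\tau$, then $\ell_Q^\gamma>1/n$, and $4Q$ meets $4Q'$ for a kept cube $Q'$ no larger than $Q$. The centre of $Q'$ then lies in $16Q$, so $Q$ would have been subdivided. By \eqref{eq:oracle} and Lemma~\ref{lem:cubes}(ii), for every $l\ge0$,
\[\eps^2\le C2^{-2l\gamma}\sum_{Q\in\W}b_Q^2+C2^{ld}\,\frac{m\log^2n}{n}\le C2^{-2l\gamma}\sum_{Q\in\W}b_Q^2+C2^{ld}c_0\eps^2.\]
Choose $l$ large in terms of $A$. Then choose $c_0$ so small that the last term is at most $\eps^2/2$ and $|\W|\le n\eps^2$. By Lemma~\ref{lem:whitney}(ii), a separated subfamily of $\W$ satisfies \eqref{eq:family}.

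List $\mathscr Q$ so that $b_1\ge b_2\ge\cdots$, and set $b_i=0$ beyond its end. Call an index \emph{light} if it is not that of a heavy cube. Suppose that the conclusion fails for some $G$. Then for each $j\ge m$ the $j$th light index is at most $2j-1$, and so
\[\sum_{i\text{ light}}b_i^2\ge\sum_{j\ge m}b_{2j-1}^2\ge\frac12\sum_{i\ge2m-1}b_i^2\ge\frac12(4m\tau^2-2m\tau^2)=A^2\eps^2.\]
On the other hand, a cube $Q\in\mathscr Q$ that is not heavy satisfies $x_Q\le\ell_Q^\gamma|\int\varphi_Q\dd(G_0-G)|+n^{-1/2}$. By Lemma~\ref{lem:cubes}(iii) and \eqref{eq:family}, the same sum is at most $(CM^2+2)\eps^2$. This is a contradiction if $A^2>CM^2+2$.
\end{proof}

For the next two lemmas, let $Q_1,\ldots,Q_j$ be any separated family with $j\ge2$. Write $\ell_i$ for the sides, $B_i=2Q_i\cap\Y$ and $N=j-1$. Given probability measures $H_i$ on $B_i$, define
\begin{gather*}
\mathbb V=\Big\{v\in\R^j:\sum_iv_i=0\Big\},\qquad\nu_v=\sum_iv_iH_i,\\
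\mathscr T=\Big\{v\in\mathbb V:\ \|\nu_v\|\le\sqrt{N/n},\ \ \ell_i^\gamma|v_i|\le\frac1{2\sqrt n}\text{ for all }i\Big\}.
\end{gather*}
Lemma~\ref{lem:cubes}(iii), applied to the cubes $2Q_i$, gives $\ell_i^\gamma|v_i|\le C_1\|\nu_v\|$ for a constant $C_1\ge2$. Thus $\|\nu_v\|$ is a Euclidean norm on the $N$-dimensional space $\mathbb V$. Balls and volumes refer to this norm.

\begin{lemma}\label{lem:vol}
A ball of radius $r$ in $\mathbb V$ has volume at most $(Cr\sqrt{n/N})^N\operatorname{vol}(\mathscr T)$.
\end{lemma}

\begin{proof}
Let $v$ be $\sigma$ times a standard Gaussian vector of $\mathbb V$, where $\sigma=1/(2C_1\sqrt n)$. Each $\ell_i^\gamma v_i$ has standard deviation at most $1/(2\sqrt n)$. By \v Sid\'ak's (1967) inequality, the Gaussian probability of an intersection of symmetric slabs is at least the product of their probabilities. So the $j$ coordinate constraints hold with probability at least $2^{-j}$. The norm constraint fails with probability at most $P(\chi_N^2>16N)\le(\sqrt2e^{-4})^N\le2^{-j-1}$.

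Hence $P(v\in\mathscr T)\ge2^{-j-1}\ge8^{-N}$. Bounding the Gaussian density by its maximum gives $\operatorname{vol}(\mathscr T)\ge8^{-N}(2\pi\sigma^2)^{N/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/N)^{N/2}$.
\end{proof}

\begin{lemma}\label{lem:anti}
On the event of Lemma~\ref{lem:design}, for every such family, every $G^*\in\G$ and every $r>0$,
\[\Pi\big(\|G-G^*\|\le r,\ Q_1,\ldots,Q_j\text{ are heavy for }G\mid\Data\big)\le\big(Cr\sqrt{n/N}\big)^N.\]
\end{lemma}

\begin{proof}
Write $G=G_w=\sum_iw_iH_i+G''$, where $w_i=G(B_i)$, $H_i$ is the normalized restriction of $G$ to $B_i$, and $G''$ is the restriction of $G$ to the rest of $\Y$. Under the prior, $w/\sum_iw_i$ is Dirichlet with parameters $\alpha(B_i)$ and is independent of $(H_1,\ldots,H_j,G'')$. Condition on the latter, which fixes $\sum_iw_i$. The conditional posterior density of $w$, on a simplex contained in a translate of $\mathbb V$, is
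\[\pi(w)\propto\prod_{i=1}^jw_i^{\alpha(B_i)-1}\prod_{l=1}^np_{G_w}(X_l).\]

Suppose that all the cubes are heavy for $G_w$, and let $v\in\mathscr T$. Then $|v_i|\le w_i/2$. Hence $w\pm v$ lie in the simplex, $|f*\nu_v|\le p_{G_w}/2$ and $\|\nu_v\|_{\TV}\le1/2$. Reflection about $w$ removes the first-order terms:
\[\frac{\pi(w+v)\pi(w-v)}{\pi(w)^2}=\prod_{i=1}^j\Big(1-\frac{v_i^2}{w_i^2}\Big)^{\alpha(B_i)-1}\prod_{l=1}^n\Big\{1-\Big(\frac{f*\nu_v}{p_{G_w}}\Big)^2(X_l)\Big\}.\]
The first product is at least $(3/4)^{\alpha(\Y)}$. By Lemma~\ref{lem:design}, the second is at least $\exp\{-C(n\|\nu_v\|^2+1)\}\ge e^{-2CN}$. Therefore, with a new constant,
\[\pi(w)\le e^{CN}\,\frac{\pi(w+v)+\pi(w-v)}2.\]
Integrating over $v\in\mathscr T$ gives $\pi(w)\le e^{CN}/\operatorname{vol}(\mathscr T)$. The set $\{w:\|G_w-G^*\|\le r\}$ lies in a ball of radius $2r$. Apply Lemma~\ref{lem:vol} and remove the conditioning.
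\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $C$, we may assume that $1/n<\min\{q/2,1-q\}$. Work on the events of Lemmas~\ref{lem:lik} and \ref{lem:design}. Lemma~\ref{lem:contr} and the convexity of $h^2$ give $h^2(\pB,p_0)\lesssim\eps^2+1/n\lesssim\eps^2$. Using Lemma~\ref{lem:contr} again, we get $r_n\lesssim\eps$, and so $\rho_n\lesssim\eps$.

For the lower bound, take $M$ from Lemma~\ref{lem:contr}, $c_0$ from Lemma~\ref{lem:heavy}, and $m=\lfloor c_0n\eps^2/\log^2n\rfloor$. If $m\le1$, then $\eps/\log n\lesssim n^{-1/2}\le\rho_n$.

If $m\ge2$, let $r=\zeta\sqrt{m/n}$. There are at most $4^j$ ways to choose $j$ cubes among the first $2j$, and $j-1\ge m/2$ when $j\ge m$. By Lemmas~\ref{lem:contr}, \ref{lem:heavy} and \ref{lem:anti},
\[\sup_{G^*\in\G}\Pi(\|G-G^*\|\le r\mid\Data)\le\frac1n+\sum_{j\ge m}4^j(C\zeta)^{j-1}<q\]
for a sufficiently small constant $\zeta$. Taking $G^*=\GB$ gives $r_n\gtrsim\sqrt{m/n}\gtrsim\eps/\log n$. This proves \eqref{eq:main}, and coverage follows with $L=C/c$.
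\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Take $m$ as above. If $m\le1$, pick $y\in\Y$ with $\|\delta_y-G_0\|\gtrsim1$; one of two opposite vertices will do. Le Cam's two-point bound for $G_0$ and $(1-t)G_0+t\delta_y$, with $t$ a small multiple of $n^{-1/2}$, gives a risk $\gtrsim n^{-1/2}\gtrsim\eps/\log n$.

If $m\ge2$, Lemma~\ref{lem:heavy} with $G=G_0$ provides $m$ separated cubes that are heavy for $G_0$. Let $H_i$ be the normalized restrictions of $G_0$ to the $B_i$, and $N=m-1$. For a small constant $\eta$, the measures $G_0+\eta\nu_v$, $v\in\mathscr T$, belong to $\G$ and to the stated neighbourhood, and the corresponding laws of the sample have mutual Kullback--Leibler divergences at most $N$.

By Lemma~\ref{lem:vol}, a maximal subset of $\mathscr T$ with mutual distances at least $\zeta\sqrt{N/n}$ has at least $(C\zeta)^{-N}\ge e^{4N}$ points, for small $\zeta$. By Fano's inequality, any test among them errs with probability at least $1-(N+\log2)/(4N)\ge1/2$ at one of these points. The risk is therefore $\gtrsim\sqrt{N/n}\gtrsim\eps/\log n$.
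\end{proof}

\section*{Appendix D: The Dirichlet-Laplace posterior near a point mass}

This appendix proves Proposition~\ref{prop:hidden} and the bound on the MLE used in Sect.~\ref{sec:merge}. The truth is $G_0=G_{0,n}$. In Steps 1 and 2, constants do not depend on $\kappa$.

\medskip
\noindent\emph{Step 1: the likelihood ratio with respect to $\delta_0$.}
Let $\psi_y(x)=e^{|y|}-e^{2|x|-|y|}$ for $x$ between $0$ and $y$, and $\psi_y(x)=0$ otherwise. On its support, $\psi_y(x)\asymp|y|-|x|$. Direct calculation gives
\[z_G(x):=\frac{p_G(x)}{f(x)}-1=u_\pm-\psi_G(x)\quad\text{for }\pm x>0,\qquad u_\pm=\int(e^{\pm y}-1)\dd G,\quad\psi_G=\int\psi_y\dd G(y).\]
Since $\psi_G$ vanishes outside $\Y$,
\begin{equation}\label{eq:hz}
h^2(p_G,f)\asymp\int z_G^2f\asymp u_+^2+u_-^2+\|\psi_G\|_2^2.
\end{equation}
Put $s_G=\int\sinh y\dd G=(u_+-u_-)/2$. The functions $\psi_y$ are nonnegative, so for $G=\sum_jw_j\delta_{y_j}$,
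\begin{equation}\label{eq:pos}
\int z_G^2f\gtrsim s_G^2+\sum_jw_j^2|y_j|^3.
\end{equation}
There are $\asymp\log n$ scales in \eqref{eq:G0n}, so $h^2(p_0,f)\gtrsim\kappa^2\log^2n/n$. Also $W_1(G_0,\delta_0)=\sum_i\omega_is_i\gtrsim\kappa(\log n/n)^{1/3}$. This proves \eqref{eq:far}.

For every $G$, we have $|z_G|\le\int(e^{|y|}-1)\dd G\lesssim W_1(G,\delta_0)$, and hence $h(p_G,f)\lesssim W_1(G,\delta_0)$. This applies to $\GB$ too. For \eqref{eq:near}, it thus suffices to bound the posterior mean of $W_1(G,\delta_0)$.

\medskip
\noindent\emph{Step 2: a good event.}
Let $F$ be the Laplace law, $J_x$ the interval between $0$ and $x$, and
\[\Delta(x)=\sqrt n(\mathbb P_n-F)(J_x),\qquad\lambda(t)=\log(2a/|t|).\]
Given $\delta>0$, we claim that there is $T\ge1$, depending on $\delta$ and $\kappa$, such that for large $n$ the following hold with probability at least $1-\delta$:
\begin{enumerate}
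\item[(a)] $|\Delta(+\infty)|\le T$;
\item[(b)] $\sup_{|x|\le t}|\Delta(x)|\le C\sqrt t\,\{T+\kappa\sqrt{\lambda(t)}\}$ for all $n^{-1/2}\le t\le a$;
\item[(c)] $1+\sum_iz_G^2(X_i)\asymp1+n\int z_G^2f$ for all $G\in\G$, with constants independent of $T$.
\end{enumerate}
Part (a) follows from the symmetry of $p_0$ and Chebyshev's inequality.

For (b), first consider the mean of $\Delta$. We have
\[\psi_{G_0}(x)\lesssim\sum_{s_i\ge|x|}\omega_is_i\lesssim\kappa\Big(\frac{\log n}{n|x|}\Big)^{1/2}\mathbf 1\{|x|\le n^{-1/4}\},\]
and, for $G_0$, $u_\pm=\int\psi_{G_0}f\lesssim n^{-1/2}$. Hence, for $|x|\le t$,
\[\sqrt n|(P_0-F)(J_x)|\lesssim t+\kappa\{\min(t,n^{-1/4})\log n\}^{1/2}\lesssim\sqrt t+\kappa\sqrt{t\lambda(t)}.\]
For the fluctuations, let $t_i=a2^{-i}\ge n^{-1/2}$ and $\xi_i=(n/t_i)^{1/2}\sup_{|x|\le t_i}|(\mathbb P_n-P_0)(J_x)|$. Then $E\xi_i^4\lesssim1$. To see this, apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on the numbers of observations in $J_{t_i}$ and $J_{-t_i}$, and use the fourth central moment of the binomial law. Therefore $\sum_iP(\xi_i>T+\kappa\sqrt i)\lesssim\sum_{i\ge0}(T+\kappa\sqrt i)^{-4}$, which tends to zero as $T\to\infty$. This proves (b).

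For (c), the functions $z_G$ are uniformly Lipschitz and are constant on each half-line outside $\Y$. Cut $\Y$ into intervals of length $\asymp n^{-1/2}$. With probability tending to one, the counts in all these intervals and in the two half-lines are within a factor two of their means. On each interval $z_G$ varies by $O(n^{-1/2})$, and (c) follows.

From now on we work on this event. Since $\int z_Gf=0$,
\[\sum_iz_G(X_i)=2\sqrt n\,s_G\Delta(+\infty)-n\int(\mathbb P_n-F)\psi_y\dd G(y).\]
Integration by parts gives $\sqrt n|(\mathbb P_n-F)\psi_y|\lesssim|y|\sup_{|x|\le|y|}|\Delta(x)|$. Apply (b), with $t=n^{-1/2}$ when $|y|<n^{-1/2}$. With $\theta(y)=C\{T+\kappa\sqrt{\lambda(y)}\}$, we obtain
\begin{equation}\label{eq:linear}
\Big|\sum_iz_G(X_i)\Big|\le C_T(1+\sqrt n|s_G|)+\sqrt n\int_{|y|\ge n^{-1/2}}|y|^{3/2}\theta(y)\dd G(y).
\end{equation}
Let $\Lambda^*(G)=\sum_i\log\{1+z_G(X_i)\}$. As $e^{-a}\le1+z_G\le e^a$,
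\begin{equation}\label{eq:taylor}
-C\sum_iz_G^2(X_i)\le\Lambda^*(G)-\sum_iz_G(X_i)\le-c\sum_iz_G^2(X_i).
\end{equation}
In the remaining steps, the constants implicit in $\lesssim$ and $\gtrsim$ may depend on $T$.

\medskip
\noindent\emph{Step 3: the denominator.}
Write $\alpha_0=\alpha(\Y)$. Under the prior, $G=(1-V)\delta_\vartheta+VG'$, where $\vartheta\sim\alpha/\alpha_0$, $V\sim\mathrm{Beta}(\alpha_0,1)$ and $G'\sim\Pi$ are independent (Sethuraman 1994). If $|\vartheta|\le n^{-1/2}$ and $V\le n^{-1/2}$, then $W_1(G,\delta_0)\lesssim n^{-1/2}$. Since $|y|^{3/2}\theta(y)\lesssim|y|$, the bounds (c), \eqref{eq:linear} and \eqref{eq:taylor} then give $\Lambda^*(G)\ge-C_T$. Hence
\begin{equation}\label{eq:den}
\int e^{\Lambda^*}\dd\Pi\gtrsim n^{-(1+\alpha_0)/2}.
\end{equation}
Ascolani (2026) obtains a bound of the same order for smooth kernels when the truth is a fixed point mass.

\medskip
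\noindent\emph{Step 4: the numerator.}
We show that
\begin{equation}\label{eq:num}
\mathcal I:=\int\sqrt n\,W_1(G,\delta_0)\,e^{\Lambda^*(G)}\dd\Pi(G)\lesssim n^{-(1+\alpha_0)/2}.
\end{equation}
Represent $G$ as $S^{-1}\sum_jg_j\delta_{y_j}$, where $(g_j,y_j)$ is a Poisson process with intensity $\mu=g^{-1}e^{-g}\mathrm dg\,\alpha(\mathrm dy)$, and $S=\sum_jg_j$ is a gamma variable independent of $G$ (Ferguson 1973). By independence, restricting to $1\le S\le2$ changes $\mathcal I$ by a constant factor. Set
\[b=b(g,y)=\sqrt n\,g|y|^{3/2},\qquad R=\sqrt n\sum_jg_j|y_j|,\qquad U=\sqrt n\sum_jg_j\sinh y_j.\]
On $1\le S\le2$, the bounds (c), \eqref{eq:pos}, \eqref{eq:linear} and \eqref{eq:taylor} imply
\[\Lambda^*(G)\le C_T-c_1U^2+\sum_j\eta(g_j,y_j),\qquad\eta:=\theta(y)b-c_1b^2,\]
where $c_1>0$ depends on neither $T$ nor $\kappa$. We now fix $\kappa$, independently of $T$, so small that $(1+\theta(y))e^{\theta(y)^2/(2c_1)}\lesssim|y|^{-1/8}$. Since $\eta\le\theta^2/(2c_1)-c_1b^2/2$,
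\begin{equation}\label{eq:eta}
e^\eta\lesssim|y|^{-1/8}e^{-c_1b^2/2},\qquad(e^\eta-1)_+\lesssim|y|^{-1/8}b.
\end{equation}
Let $\tilde E$ and $\tilde P$ refer to the Poisson process with intensity $\tilde\mu=e^\eta\mu$. The change of measure formula for Poisson processes gives
\begin{equation}\label{eq:tilt}
\mathcal I\lesssim\exp\Big\{\int(e^\eta-1)\dd\mu\Big\}\ \tilde E\big[Re^{-c_1U^2}\mathbf 1\{1\le S\le2\}\big].
\end{equation}

Let $g_y=n^{-1/2}|y|^{-3/2}$ be the value of $g$ at which $b=1$. Splitting the integral at $g_y$ and using \eqref{eq:eta},
\[\int_0^\infty(e^\eta-1)\frac{e^{-g}}g\dd g\le C_T|y|^{-1/8}-\int_{g_y}^\infty\frac{e^{-g}}g\dd g\le C_T|y|^{-1/8}+1+\log g_y.\]
Integrating against $\alpha$ shows that the first factor in \eqref{eq:tilt} is $O(n^{-\alpha_0/2})$. It remains to prove that the second is $O(n^{-1/2})$.

We have $\sqrt n\,g|y|=b|y|^{-1/2}$. By \eqref{eq:eta}, for $p\in\{1,3/2\}$,
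\[\int(\sqrt n\,g|y|)^p\dd\tilde\mu\lesssim\int_\Y|y|^{-1/8-p/2}\dd y\lesssim1,\qquad\int g\dd\tilde\mu\lesssim\int_\Y|y|^{-1/8}\min(1,g_y)\dd y\lesssim n^{-1/4},\]
where the last step uses $\min(1,g_y)\le g_y^{1/2}$. Recall the Mecke formula: the expectation of a sum over the points of a Poisson process is the integral, against the intensity, of the expectation with that point added (Last and Penrose 2017, Theorem 4.1). Writing $R^{3/2}=\sum_j\sqrt n\,g_j|y_j|R^{1/2}$, it gives
\[\tilde ER^{3/2}\le\int(\sqrt n\,g|y|)^{3/2}\dd\tilde\mu+\Big(\int\sqrt n\,g|y|\dd\tilde\mu\Big)^{3/2}\lesssim1.\]

Consider first the configurations in which every $g_j\le1/4$. By the exponential Markov inequality and the bound $n^g-1\le4n^{1/4}g$ on $[0,1/4]$,
\[\tilde P\Big(\sum_{g_j\le1/4}g_j\ge1\Big)\le\frac1n\exp\Big\{4n^{1/4}\int g\dd\tilde\mu\Big\}\lesssim\frac1n.\]
As $R\le2a\sqrt n$ when $S\le2$, these configurations contribute $O(n^{-1/2})$.

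The other configurations contain a point with $1/4<g\le2$. At such points $e^\eta\lesssim(1+\sqrt n|y|)^{1/2}$. Indeed, if $|y|\le n^{-2/5}$, then $\theta b\lesssim\sqrt n|y|^{11/8}\le1$. Otherwise, $|y|^{-1/8}\le n^{1/20}\le(\sqrt n|y|)^{1/2}$. By the Mecke formula, their contribution is at most a multiple of
\[\tilde E\int_{1/4}^2\int_\Y(R+\sqrt n|y|)(1+\sqrt n|y|)^{1/2}e^{-c_1(U+\sqrt n\,g\sinh y)^2}\dd y\dd g.\]
Substitute $t=U+\sqrt n\,g\sinh y$. Then $\mathrm dy\le4n^{-1/2}\mathrm dt$, and $\sqrt n|y|\lesssim|t|+R$ because $|U|\lesssim R$. The contribution is therefore $\lesssim n^{-1/2}\tilde E(1+R)^{3/2}\lesssim n^{-1/2}$.

This proves \eqref{eq:num}. Dividing by \eqref{eq:den}, the posterior mean of $\sqrt n\,W_1(G,\delta_0)$ is bounded on an event of probability at least $1-\delta$. Since $\delta$ is arbitrary, Proposition~\ref{prop:hidden} follows.\qed

\medskip
\noindent\emph{The MLE under $G_{0,n}$.}
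Let $h_0=h(p_0,f)$. Markov's inequality for $e^{-\Lambda^*(G_0)/2}$ gives
\[P_0^n\big(\Lambda^*(G_0)\le nh_0^2/2\big)\le e^{nh_0^2/4}(1-h_0^2/2)^n\le e^{-nh_0^2/4}\to0.\]
Thus $\Lambda^*(\hat G_n)\ge\Lambda^*(G_0)\gtrsim\log^2n$ with probability tending to one. On the other hand, for every $G$, the Cauchy--Schwarz inequality gives
\[\int_{|y|\ge n^{-1/2}}|y|^{3/2}\dd G\lesssim\int_{n^{-1/2}/2\le|x|\le a}\frac{\psi_G(x)}{|x|^{1/2}}\dd x\lesssim\sqrt{\log n}\,\|\psi_G\|_2.\]
Also $\theta(y)\lesssim\sqrt{\log n}$ for $|y|\ge n^{-1/2}$. On the good event, \eqref{eq:hz}, \eqref{eq:linear} and \eqref{eq:taylor} then yield $\Lambda^*(G)\lesssim1+\sqrt n\,h(p_G,f)\log n$. Consequently,
\begin{equation}\label{eq:mlefar}
\frac{\log n}{\sqrt n\,h(\hat p_n,f)}=O_P(1).
\end{equation}

\section*{Appendix E: Inversion inequalities}

The first inequality below is of the type used by Nguyen (2013), Scricciolo (2018) and Rousseau and Scricciolo (2024). The second sharpens it when one of the two distributions is discrete.

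\begin{lemma}\label{lem:inv}
For all $G,G'\in\G$, we have $W_1(G,G')\lesssim h(p_G,p_{G'})^{1/\beta}$. If $d=1$, $\beta=2$ and $G'$ has $K$ support points, then also $W_1(G,G')\lesssim\{Kh^2(p_G,p_{G'})\}^{1/3}$.
\end{lemma}

\begin{proof}
Let $\nu=G-G'\neq0$, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Multiply $\psi$ by the cut-off $\chi$ of Lemma~\ref{lem:norm} and mollify at scale $s\le1$. This changes it by $O(s)$ on $\Y$ and gives a function of $H^\beta$-norm $O(s^{1-\beta})$. Hence $W_1(G,G')\lesssim s+s^{1-\beta}\|\nu\|$. Take $s=\min\{1,\|\nu\|^{1/\beta}\}$ and use Lemma~\ref{lem:norm}.

For the second inequality, let $s=(K\|\nu\|^2)^{1/3}$. We may assume $s<a$, since $W_1\le2a$. Put $U(x)=\nu([-a,x])$ and $V(x)=\int_{-a}^xU$, so that $W_1(G,G')=\int_\Y|U|$. For $g\in L^2(\Y)$, we have $\int_\Y Vg=\int\Psi\dd\nu$, where $\Psi(y)=\int_y^a(x-y)g(x)\dd x$ extends from $\Y$ to a function of $H^2$-norm $O(\|g\|_2)$. Thus $\|V\|_{L^2(\Y)}\lesssim\|\nu\|$.

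On an interval $Q$, for any $x\in Q$, the function $V$ is within $\ell_Q|\nu|(Q)$ of an affine function of slope $U(x)$. Hence $|U(x)|\lesssim\ell_Q^{-3/2}\|V\|_{L^2(Q)}+|\nu|(Q)$, and
\[\int_Q|U|\lesssim\ell_Q^{-1/2}\|V\|_{L^2(Q)}+\ell_Q|\nu|(Q).\]
Sum over $Q\in\W(\operatorname{supp}G',s)$. By Lemma~\ref{lem:whitney}(i), $\sum_Q\ell_Q^{-1}\lesssim K/s$. The terms $\ell_Q|\nu|(Q)$ with $\ell_Q\le s$ sum to at most $2s$. For all other terms, use the Cauchy--Schwarz inequality and Lemma~\ref{lem:whitney}(iii), with $\gamma=3/2$. This gives $W_1(G,G')\lesssim s+(K/s)^{1/2}\|\nu\|=2s$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani F (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109

Belitser E (2017) On coverage and local radial rates of credible sets. Ann Statist 45:1124--1151

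Bellec PC (2021) Adaptive confidence sets in shape restricted regression. Bernoulli 27:66--92

Birman M\v S, Solomjak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math USSR Sb 2:295--317

Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. C R Math Acad Sci Paris 334:495--500

Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. Ann Statist 41:722--750

Dedecker J, Fischer A, Michel B (2015) Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. Electron J Stat 9:234--265

D\"umbgen L (2003) Optimal confidence bands for shape-restricted curves. Bernoulli 9:423--449

Dupont T, Scott R (1980) Polynomial approximation of functions in Sobolev spaces. Math Comp 34:441--463

Ferguson TS (1973) A Bayesian analysis of some nonparametric problems. Ann Statist 1:209--230

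Gao F, van der Vaart A (2016) Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron J Stat 10:608--627

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. Ann Statist 28:500--531

Ghosal S, van der Vaart AW (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann Statist 29:1233--1263

Guntuboyina A, Sen B (2015) Global risk bounds and adaptation in univariate convex regression. Probab Theory Related Fields 163:379--411

Last G, Penrose M (2017) Lectures on the Poisson process. Cambridge University Press

Ledoux M, Talagrand M (1991) Probability in Banach spaces. Springer

Li K-C (1989) Honest confidence regions for nonparametric regression. Ann Statist 17:1001--1008

Nguyen X (2013) Convergence of latent mixing measures in finite and infinite mixture models. Ann Statist 41:370--400

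Robins J, van der Vaart A (2006) Adaptive nonparametric confidence sets. Ann Statist 34:229--253

Rousseau J, Scricciolo C (2024) Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann Statist 52; arXiv:2309.15300

Rousseau J, Szab\'o B (2020) Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. Ann Statist 48; arXiv:1609.05067

Scricciolo C (2018) Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. Stat Methods Appl 27; arXiv:1708.05445

Sethuraman J (1994) A constructive definition of Dirichlet priors. Statist Sinica 4:639--650

\v Sid\'ak Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J Amer Statist Assoc 62:626--633

Szab\'o B, van der Vaart AW, van Zanten JH (2015) Frequentist coverage of adaptive nonparametric Bayesian credible sets. Ann Statist 43:1391--1428

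Xiong Y, Ju NP, Rao V (2026) Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997

\endgroup
\end{document}
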